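\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{setting}{Setting}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\one}[1]{{\mathbbm{1}}_{{#1}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Cov}{\mathsf{Coverage}}
\allowdisplaybreaks

\title{Online conformal prediction with convergence\\ on every stationary ergodic sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an online conformal method guarantee long-run coverage on arbitrary data and also converge almost surely to the population quantile on every stationary ergodic time series?
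We show that the answer is no if the coverage error must vanish at a prescribed rate, however slow. In particular, the known methods that achieve both goals for I.I.D.\ data oscillate forever on a reversible Markov chain.
We then give a method that does achieve both goals. On every sequence, and for every $\eps>0$, its coverage error exceeds $\eps$ on only $O(1/\eps)$ dyadic time scales. On stationary ergodic data it converges, with no mixing or modeling assumptions.
The order $1/\eps$ is optimal, even if only undercoverage is penalized. The method extends to risk control and to group-conditional coverage.
\end{abstract}

\section{Introduction}

A forecaster receives data points $(X_t,Y_t)\in\cX\times\cY$ one at a time. After seeing $X_t$ and before seeing $Y_t$, it must announce a set $\cC_t(X_t)$ that should contain $Y_t$ a fraction $1-\alpha$ of the time, where $\alpha\in(0,1)$.
Online conformal prediction \citep{gibbs2021} builds this set by thresholding a score. It adjusts the threshold $q_t$ by feedback, so that the long-run coverage error
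\[
\Err_T=\frac1T\sum_{t=1}^T\one{Y_t\notin\cC_t(X_t)}-\alpha
\]
tends to zero whatever the data may be.

Long-run coverage alone permits erratic prediction sets. \citet{abb2024} therefore asked for a second property: when the scores have a population quantile $q^*$, the threshold should converge to it. They proved that decaying step sizes give both properties if the data are independent and identically distributed (I.I.D.), and they posed the extension to stationary time series as an open direction. This case is central, since time series are the main reason to use online methods.

This paper settles the question for the class of all stationary ergodic sequences. The answer depends on how the adversarial guarantee is quantified. Divide time into \emph{epochs} $I_k=\{2^k,\dots,2^{k+1}-1\}$, for $k\geq0$. A convergent method can promise \emph{how many} epochs will have a large coverage error, but it cannot promise \emph{when} they will stop occurring. Our main results are the following.
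\begin{enumerate}
\item \textbf{Worst-case guarantee (Theorem~\ref{thm:adv}):} Fix any $\kappa>0$. On every data sequence, and for all $\eps>0$ at once, our method satisfies
\begin{equation}\label{eq:preview}
|\Err_T|\leq \eps+\frac{\log_2(2T)}{T}\quad\textnormal{for all $T$ outside of fewer than $\kappa/\eps$ epochs.}
\end{equation}
In particular, $\Err_T\to0$.
\item \textbf{Best-case guarantee (Theorem~\ref{thm:conv}):} On every stationary ergodic sequence of scores with a unique $(1-\alpha)$-quantile $q^*$, the same method satisfies
\[
q_t\to q^*\quad\textnormal{almost surely.}
\]
\item \textbf{Optimality (Theorems~\ref{thm:chain} and~\ref{thm:onesided}):} No method with this best-case guarantee can ensure that $\Err_T\to0$ at a prescribed rate. Nor can it replace $\kappa/\eps$ in~\eqref{eq:preview} by a function of order $o(1/\eps)$.
\end{enumerate}

\subsection{Method and Setup}\label{sec:method}

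Let $s_t:\cX\times\cY\to[0,B]$ be the score function in use at time $t$, and write $S_t=s_t(X_t,Y_t)$. The prediction set and its centered error are
\[
\cC_t(x)=\{y\in\cY:s_t(x,y)\leq q_t\},\qquad g_t=\one{S_t>q_t}-\alpha .
\]
Our method corrects a \emph{base threshold} $\hat q_t\in[0,B]$, which may be any quantity available before $Y_t$ is revealed. The default is the split conformal threshold \citep{vovk2005},
\begin{equation}\label{eq:base}
\hat q_t=\textnormal{the $\lceil(1-\alpha)t\rceil$-th smallest of }S_1,\dots,S_{t-1},B .
\end{equation}
The correction is driven by the error accumulated in the current epoch,
\[
D_{k,t}=\sum_{r=2^k}^{t-1}g_r\qquad(2^k\leq t\leq 2^{k+1}).
\]
Fix $\kappa>0$ and set $c_j=\kappa4^{-j}/48$ for $j\geq0$. Epoch $k$ uses $k$ adjacent \emph{zones}, whose widths $w_{1,k},\dots,w_{k,k}>0$ are specified below. Their edges are
\[
b_{j,k}=\frac{c_0}{k+1}+\sum_{i=j+1}^kw_{i,k}\qquad(0\leq j\leq k),
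\]
and zone $j$ is the interval $(b_{j,k},b_{j-1,k}]$. At time $t\in I_k$ we use the threshold
\begin{equation}\label{eq:update}
q_t=\hat q_t+\Delta_t\cdot\mathrm{sign}(D_{k,t}),\qquad
\Delta_t=\begin{cases}
0,&\textnormal{if }2^{-k}|D_{k,t}|\leq b_{k,k},\\
2^{-j}B,&\textnormal{if }2^{-k}|D_{k,t}|\textnormal{ lies in zone $j$},\\
2B,&\textnormal{if }2^{-k}|D_{k,t}|>b_{0,k}.
\end{cases}
\end{equation}
Thus the correction doubles whenever the accumulated error moves outward by one zone.

The widths are learned. When epoch $k$ ends, we record its peak error $z_k$ and the amount $u_{j,k}$ of zone $j$ that was used:
\[
z_k=2^{-k}\max_{2^k\leq t\leq2^{k+1}}|D_{k,t}|,\qquad u_{j,k}=\min\{w_{j,k},(z_k-b_{j,k})_+\}\quad(1\leq j\leq k).
\]
We put $u_{j,k}=0$ for $j>k$. The width of each zone is determined by its own earlier usage:
\begin{equation}\label{eq:width}
w_{j,k}=\frac{c_j}{m_{j,k}},\qquad m_{j,k}=\max\Big\{m\in\{1,2,\dots\}:\#\{i<k:u_{j,i}>c_j/m\}\geq m-1\Big\}.
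\end{equation}
In words, once $m-1$ epochs have each used more than $c_j/m$ of zone $j$, that zone is never again wider than $c_j/m$. The method is deterministic, and apart from the base threshold it stores $O(\log^2t)$ numbers.

We analyze it in two settings.
\begin{setting}[Adversarial setting]\label{set:adv}
The data points, the score functions $s_t:\cX\times\cY\to[0,B]$ and the base thresholds $\hat q_t\in[0,B]$ are arbitrary.
\end{setting}
\begin{setting}[Stationary setting]\label{set:stat}
The sequence $(X_t,Y_t)_{t\geq1}$ is strictly stationary and ergodic, with marginal distribution $P$. Each $s_t$ is fitted to the data that precede time $t$.
\end{setting}
\noindent Setting~\ref{set:stat} allows long memory, periodicity with a random phase, and deterministic dynamics. For a stationary sequence that is not ergodic, our results apply to each ergodic component.

\subsection{Related work}

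The closest work concerns the combination of adversarial coverage with good behavior on I.I.D.\ data. \citet{abb2024} study the update $q_{t+1}=q_t+\eta_tg_t$ with $q_1\in[0,B]$. For positive nonincreasing step sizes, they prove
\begin{equation}\label{eq:abb}
|\Err_T|\leq\frac{B+\eta_1}{T\eta_T}
\end{equation}
on every sequence. They also prove almost sure convergence on I.I.D.\ data when $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. \citet{gui2026} and \citet{liang2026} have since found the optimal tradeoff between a polynomial rate for $\Err_T$ and the accuracy of coverage on I.I.D.\ data. They attain it with truncated split conformal prediction and with BarrierCP, respectively. \citet{srinivas2025} and \citet{liu2026} study related tradeoffs for the size of the sets, with exchangeable or I.I.D.\ data as the benign case.

For dependent data, existing analyses use a model. \citet{gibbs2021} and \citet{zaffran2022} consider fixed step sizes under hidden Markov and autoregressive models. \citet{areces2025} combine adversarial coverage with convergence of conditional coverage, assuming that the conditional quantile is linear in past data. We assume only stationarity and ergodicity.

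Adding a saturating function of the accumulated error to a base forecast is the error integration of \citet{pid2023}, and the methods of \citet{gui2026} and \citet{liang2026} are of a similar form. The new element in~\eqref{eq:update} is the rule~\eqref{eq:width}, which learns this function. Section~\ref{sec:ext} uses the gradient equilibrium framework of \citet{geq2025} and the steering idea of \citet{blackwell1956}. Adversarial guarantees for risk control and for group-conditional coverage appear in \citet{feldman2023} and \citet{ramalingam2025}, among others.

Finally, we draw on ergodic theory. Ergodic averages have no universal rate of convergence \citep{krengel1978}, yet their fluctuations can be counted \citep{jones1998,kalikow1999}. This suggests a guarantee of the form~\eqref{eq:preview}. The jump inequalities of \citet{jones1998}, however, give counts of order $\eps^{-2}$. To reach $\eps^{-1}$ we pass to the stationary queue of \citet{loynes1962} and prove a weak-type inequality, Lemma~\ref{lem:count}. It resembles an inequality of \citet{marcus1984} for independent variables, and its proof uses transference in the manner of \citet{calderon1968}. A closely related statement is false: \citet{assani2005} show that $\eps\cdot\#\{t:f_t/t>\eps\}$ can be unbounded for an integrable stationary sequence $f_t\geq0$. Our lemma shows that counting epochs in place of individual times removes this obstruction.

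\subsection{Our contribution}

To our knowledge, we give the first method that has long-run coverage on every sequence and converges almost surely on every stationary ergodic sequence. We also show that the usual form of guarantee, a bound on $|\Err_T|$ that vanishes with $T$, is incompatible with this goal for every algorithm. The guarantee that replaces it has matching upper and lower bounds (Corollary~\ref{cor:iff}). The positive results allow scores that are trained online, and they extend to general convex losses. This extension includes online risk control, a second direction proposed by \citet{abb2024}.

\section{Main results in the adversarial setting}

Define the worst error in epoch $k$, and the $n$-th largest of these errors, by
\[
E_k=\max_{T\in I_k}|\Err_T|,\qquad E_{(n)}=\sup_{|K|=n}\ \min_{k\in K}E_k ,
\]
where the supremum is over sets $K$ of $n$ nonnegative integers.

\subsection{Long-run coverage}

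\begin{theorem}\label{thm:adv}
In Setting~\ref{set:adv}, for every $\eps>0$, fewer than $\kappa/\eps$ epochs contain a time $T$ at which the method~\eqref{eq:update}--\eqref{eq:width} has
\[
|\Err_T|>\eps+\frac{\log_2(2T)}{T}.
\]
Consequently, $\Err_T\to0$ and $\limsup_{n\to\infty}nE_{(n)}\leq\kappa$.
\end{theorem}

With $\eps=\kappa$ there are no exceptional epochs, so $|\Err_T|\leq\kappa+\log_2(2T)/T$ at \emph{every} time $T$. The user may take $\kappa$ as small as desired, since all of our convergence results hold for every $\kappa>0$. For comparison, a rate $|\Err_T|=O(1/\log T)$ would mean that $E_k=O(1/k)$. Theorem~\ref{thm:adv} gives this rate after the epochs have been sorted by their errors.

\subsection{When no correction is needed}

The method eventually leaves the base threshold alone if that threshold is even modestly accurate.

\begin{proposition}\label{prop:free}
In Setting~\ref{set:adv}, suppose that $\frac1T\sum_{t=1}^T\one{S_t>\hat q_t}-\alpha=o(1/\log T)$. Then $q_t=\hat q_t$ for all sufficiently large $t$. The hypothesis holds almost surely for the base~\eqref{eq:base} if the scores are I.I.D.\ with a continuous distribution.
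\end{proposition}

On such I.I.D.\ data, then, our sets differ from those of split conformal prediction only finitely often.

\section{Results for stationary data}

We now turn to Setting~\ref{set:stat}. Following \citet{abb2024}, we measure the coverage of an individual prediction set by
\[
\Cov_t(q)=\mathbb{P}\big(s_t(X,Y)\leq q\mid s_t\big),
\]
where $(X,Y)\sim P$ is independent of the data stream. This is coverage under the stationary distribution. For dependent data it differs from coverage conditional on the past, which we discuss in Section~\ref{sec:online}.

\subsection{Results with a pretrained score function}

Suppose first that $s_t\equiv s$, and write $\Cov(q)=\PP{s(X,Y)\leq q}$. As in \citet{abb2024}, we assume that the $(1-\alpha)$-quantile $q^*$ is unique:
\begin{equation}\label{eq:unique}
\Cov(q)<1-\alpha\textnormal{ for all }q<q^*,\qquad \Cov(q)>1-\alpha\textnormal{ for all }q>q^*.
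\end{equation}
In the lower bounds we take $B=1$. An \emph{algorithm} chooses $q_t\in[-\infty,\infty]$ as a measurable function of $S_1,\dots,S_{t-1}$ and an independent random seed. We call it \emph{consistent} if $q_t\to q^*$ almost surely for every stationary ergodic score sequence satisfying~\eqref{eq:unique}.

We begin with the guarantees that rule out consistency. For a fixed positive sequence $r$, consider
\begin{align}
E_k&=O(r_k),&&\textnormal{where }r_k\to0,\label{eq:U}\\
E_{(n)}&=O(r_n),&&\textnormal{where }\liminf_{n\to\infty}nr_n=0.\label{eq:R}
\end{align}
The implied constants may depend on the realized sequence. Any prescribed rate for $\Err_T\to0$ is a guarantee of the form~\eqref{eq:U}.

\begin{theorem}\label{thm:chain}
Fix a guarantee of the form~\eqref{eq:U} or~\eqref{eq:R}. There is a stationary, ergodic, reversible Markov chain $(S_t)$ with $\mathsf{Uniform}[0,1]$ marginals for which the following holds almost surely. Every sequence of thresholds that meets the guarantee on the realized scores satisfies
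\[
\liminf_{t\to\infty}\Cov(q_t)=0,\qquad\limsup_{t\to\infty}\Cov(q_t)=1.
\]
\end{theorem}

The thresholds here may even be chosen with knowledge of all future scores. \citet{abb2024} proved that a constant step size produces this oscillation on I.I.D.\ data. By~\eqref{eq:abb} and Theorem~\ref{thm:chain}, it returns on stationary data for all nonincreasing step sizes with $t\eta_t\to\infty$. It also occurs for the methods of \citet{gui2026} and \citet{liang2026} with any positive rate exponent. Section~\ref{sec:pfchain} includes an explicit chain for the choice $\eta_t=t^{-0.6}$.

The mechanism is simple. Consider a run of $\eps2^k$ extreme scores in epoch $k$. An algorithm must either move its threshold to the extreme or accept an error of order $\eps$. A stationary process can produce such a run by spending a fraction of order $\eps$ of its time in runs of that length. It can therefore afford about $1/\eps$ such epochs, and it can place them as late as it likes.

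One might hope to escape by tolerating overcoverage, and building up a reserve against future runs. This does not help. Define $E_k^+$ and $E^+_{(n)}$ like $E_k$ and $E_{(n)}$, with the undercoverage $(\Err_T)_+$ in place of $|\Err_T|$.

\begin{theorem}\label{thm:onesided}
Fix a consistent algorithm and a guarantee of the form~\eqref{eq:U} or~\eqref{eq:R}. There is a stationary ergodic score sequence on which, with positive probability, the algorithm violates the guarantee even when $E$ is replaced by $E^+$.
\end{theorem}

The guarantee of Theorem~\ref{thm:adv} lies just outside the range of these results. Our main theorem shows that it is compatible with consistency.

\begin{theorem}\label{thm:conv}
In Setting~\ref{set:stat}, let $s_t\equiv s$ and assume~\eqref{eq:unique}. For every $\kappa>0$, the method~\eqref{eq:update}--\eqref{eq:width} with the base~\eqref{eq:base} satisfies
\[
q_t\to q^*\quad\textnormal{almost surely}.
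\]
If $s(X,Y)$ has a continuous distribution, then also $\Cov(q_t)\to1-\alpha$ almost surely.
\end{theorem}

Theorems~\ref{thm:adv}--\ref{thm:conv} immediately give the following characterization.

\begin{corollary}\label{cor:iff}
Let $r$ be a positive sequence tending to zero. No consistent algorithm has $E_k=O(r_k)$ on every score sequence. A consistent algorithm with $E_{(n)}=O(r_n)$ on every score sequence exists if and only if
\[
\liminf_{n\to\infty}nr_n>0 .
\]
Both statements remain true with $E^+$ in place of $E$.
\end{corollary}

Theorem~\ref{thm:conv} needs more from stationarity than the convergence of empirical distributions. The next result, applied to an equidistributed sequence, shows that such convergence is not enough.

\begin{proposition}\label{prop:density}
Suppose a deterministic algorithm has $\Err_T\to0$ on every score sequence in $[0,1]$. Then any score sequence can be changed on a set of times of density zero so that $\limsup_t q_t\geq1$.
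\end{proposition}

\subsection{Results with online training of the score function}\label{sec:online}

If the model is refitted as data arrive, the scores are no longer stationary. The next theorem covers this case, and it allows any base threshold.

\begin{theorem}\label{thm:resid}
Let the scores and base thresholds be arbitrary random variables in $[0,B]$. Let $(R_t)$ be a stationary ergodic real sequence on the same probability space, with
\begin{equation}\label{eq:resid}
\PP{R_1>\delta}<\alpha<\PP{R_1>-\delta}\quad\textnormal{for all }\delta>0 .
\end{equation}
Then, almost surely, the method~\eqref{eq:update}--\eqref{eq:width} has the following property:
\[
\textnormal{if }\ S_t-\hat q_t-R_t\to0,\ \textnormal{ then }\ q_t-\hat q_t\to0 .
\]
\end{theorem}

No rate of convergence is required of the model or of the base threshold.

\begin{corollary}\label{cor:online}
In Setting~\ref{set:stat}, use the base~\eqref{eq:base}, and let $s$ be a fixed score function satisfying~\eqref{eq:unique}. Almost surely, if $s_t(X_t,Y_t)-s(X_t,Y_t)\to0$, then $q_t\to q^*$. If in addition $\Cov$ is continuous and $\Cov_t\to\Cov$ pointwise, then $\Cov_t(q_t)\to1-\alpha$.
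\end{corollary}

Theorem~\ref{thm:resid} also preserves conditional targets. Let $X_t$ contain lagged observations, and suppose that a quantile regression achieves $\hat q_t-Q(X_t)\to0$. If $s_t\equiv s$ and $R_t=s(X_t,Y_t)-Q(X_t)$ satisfies~\eqref{eq:resid}, then $q_t-Q(X_t)\to0$ as well. Here $Q(X_t)$ may be the true quantile given the past, or the limit of a misspecified model. Likewise, the theorem covers scores of the form $S_t=\mu_t+R_t$ with a nonstationary trend $\mu_t$, provided that $\hat q_t-\mu_t\to0$.

\section{Risk control and group-conditional coverage}\label{sec:ext}

The method extends to a parameter $\theta_t\in\R^d$. Let each $\ell_t:\R^d\to[0,\infty)$ be convex and $1$-Lipschitz in the Euclidean norm, with $\ell_t(0)\leq B$. After choosing $\theta_t$, we observe a negative subgradient $g_t\in-\partial\ell_t(\theta_t)$. The adversarial goal is $\frac1T\sum_{t\leq T}g_t\to0$. Two cases are of particular interest.
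\begin{itemize}
\item \textbf{Risk control.} Let $\mathsf{Loss}_t:\R\to[0,1]$ be nonincreasing, at least $\alpha$ on $(-\infty,0)$, and at most $\alpha$ on $(B,\infty)$. Let $\ell_t$ be the antiderivative of $\alpha-\mathsf{Loss}_t$ with minimum value zero. Then we may take $g_t=\mathsf{Loss}_t(\theta_t)-\alpha$.
\item \textbf{Group-conditional coverage.} Let $q_t=\langle\theta_t,\Phi(X_t)\rangle$ for a feature map with $\|\Phi\|\leq1$, such as a scaled vector of group indicators. Let $\ell_t(\theta)=\max\{(1-\alpha)x,-\alpha x\}$ with $x=S_t-\langle\theta,\Phi(X_t)\rangle$. Then we may take $g_t=\Phi(X_t)(\one{S_t>q_t}-\alpha)$.
\end{itemize}
Given base values $\hat\theta_t\in\R^d$, run the method of Section~\ref{sec:method} with norms in place of absolute values, and set
\begin{equation}\label{eq:vector}
\theta_t=\hat\theta_t+\Delta_t\,D_{k,t}/\|D_{k,t}\| ,
\end{equation}
with $\theta_t=\hat\theta_t$ if $D_{k,t}=0$. In the last case of~\eqref{eq:update}, replace $2B$ by $2^k(B+\|\hat\theta_t\|)$.

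\begin{theorem}\label{thm:vector}
The method~\eqref{eq:vector} has the following properties.
\begin{enumerate}
\item[(a)] For arbitrary losses as above, arbitrary base values, and every $\eps>0$, fewer than $\kappa/\eps$ epochs contain a time $T$ with
\[
\Big\|\frac1T\sum_{t=1}^Tg_t\Big\|>\eps+\frac{11}{\sqrt T}.
\]
\item[(b)] Let $(\ell_t^*)$ be a stationary ergodic sequence of losses as above, and suppose that $\theta\mapsto\EE{\ell_1^*(\theta)}$ has a unique minimizer $\theta^*$. Almost surely, if $\hat\theta_t\to\theta^*$ and $\ell_t-\ell^*_t\to0$ uniformly on bounded sets, then $\theta_t\to\theta^*$.
\end{enumerate}
\end{theorem}

A convergent base for part (b) is always available: let $\hat\theta_t$ minimize $\frac1t(\sum_{r<t}\ell_r(\theta)+\|\theta\|^2)$. By the ergodic theorem, these convex functions converge to $\EE{\ell_1^*(\theta)}$ uniformly on bounded sets, so their minimizers converge to $\theta^*$. The order $1/\eps$ in part (a) is optimal, since the case $\Phi\equiv1$ is covered by Theorem~\ref{thm:chain}.

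\section{Proofs}

This section proves Theorem~\ref{thm:adv}, then the convergence results (Theorems~\ref{thm:conv} and~\ref{thm:resid}), and then the lower bounds (Theorems~\ref{thm:chain} and~\ref{thm:onesided}). The remaining proofs are in the Appendix.

\subsection{Proof of Theorem~\ref{thm:adv}}\label{sec:pfadv}

Put $u_{0,k}=c_0/(k+1)$. We first check that
\begin{equation}\label{eq:budget}
\#\{k\geq0:u_{j,k}>\eps\}<c_j/\eps\qquad\textnormal{for all }j\geq0,\ \eps>0 .
\end{equation}
This is immediate for $j=0$. For $j\geq1$, let $m=\lceil c_j/\eps\rceil$. Once $m-1$ epochs have usage above $c_j/m$, rule~\eqref{eq:width} forces $u_{j,k}\leq c_j/m$ in all later epochs. Since $c_j/m\leq\eps$, the count is at most $m-1<c_j/\eps$.

If $|D_{k,t}|>2^kb_{0,k}$, then $q_t>B$ or $q_t<0$ according as $D_{k,t}$ is positive or negative. So $g_t$ and $D_{k,t}$ have opposite signs, and $|D_{k,t+1}|\leq\max\{|D_{k,t}|,1\}$. By induction, $|D_{k,t}|\leq2^kb_{0,k}+1$ throughout the epoch. The zones partition $(u_{0,k},b_{0,k}]$, and therefore
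\begin{equation}\label{eq:peak}
z_k\leq2^{-k}+\min\{z_k,b_{0,k}\}\leq2^{-k}+\sum_{j\geq0}u_{j,k}.
\end{equation}
For $T\in I_k$, summing over epochs gives
\begin{equation}\label{eq:ak}
|\Err_T|\leq\frac1T\sum_{i=0}^k2^iz_i\leq\frac{k+1}{T}+a_k,\qquad a_k=\sum_{l=0}^k\sum_{j\geq0}2^{-l}u_{j,k-l}.
\end{equation}

Let $\Gamma=\sum_{l,j\geq0}\sqrt{2^{-l}c_j}$, so that $\Gamma^2=(2+\sqrt2)^2\kappa/12<\kappa$. If $a_k>\eps$, then some pair $(l,j)$ satisfies $2^{-l}u_{j,k-l}>\eps\sqrt{2^{-l}c_j}/\Gamma$. By~\eqref{eq:budget}, a given pair does so for at most $\Gamma\sqrt{2^{-l}c_j}/\eps$ values of $k$. Hence
\[
\#\{k:a_k>\eps\}\leq\Gamma^2/\eps<\kappa/\eps .
\]
Since $k+1\leq\log_2(2T)$, this proves the first claim, and $\Err_T\to0$ follows.

Finally, take $\eps=\kappa/(n-m)$ for some $0\leq m<n$. Any $n$ epochs include one with $k\geq m$ and $a_k\leq\eps$. Thus $E_{(n)}\leq\kappa/(n-m)+(m+1)2^{-m}$, and the choice $m=\lceil\sqrt n\rceil$ gives $\limsup_nnE_{(n)}\leq\kappa$. \qed

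\subsection{A counting inequality for stationary sequences}

Call a nonnegative sequence $(x_k)$ \emph{thin} if
\[
\eps\cdot\#\{k:x_k>\eps\}\to0\quad\textnormal{as }\eps\downarrow0 .
\]
A thin sequence tends to zero, and $(2^{-k})$ is thin. Thinness is preserved by finite sums, constant multiples, shifts of the index, changes to finitely many terms, and passage to a smaller nonnegative sequence. Below we extend stationary real sequences to all $t\in\mathbb{Z}$, which preserves ergodicity.

\begin{lemma}\label{lem:count}
Let $(f_t)$ be a nonnegative stationary sequence with $\EE{f_1}<\infty$, and let $M_k=2^{-k}\max_{1\leq t\leq2^k}f_t$. For every $\lambda>0$,
\begin{equation}\label{eq:weak}
\PP{\sup_{0<\eps\leq2\lambda}\eps\cdot\#\{k\geq0:M_k>\eps\}>24\lambda}\leq\frac{26\,\EE{f_1}}{\lambda}.
\end{equation}
Moreover, $(M_k)$ is almost surely thin.
\end{lemma}

\begin{proof}
\textbf{Step 1: a dyadic version.} Fix $K\geq1$ and a function $h:\{0,\dots,2^K-1\}\to[0,\infty)$ with average $\bar h$. Let $x$ be uniform on its domain. For $0\leq k\leq K$, let $J_k$ be the dyadic interval of length $2^k$ that contains $x$. Write $y(J)$ for the leftmost maximizer of $h$ on an interval $J$, and put
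\[
H_k=2^{-k}h(y(J_k)),\qquad N(\eps)=\#\{0\leq k\leq K:H_k>\eps\}.
\]
We claim that
\begin{equation}\label{eq:dyadic}
\PP{\sup_{0<\eps\leq\lambda}\eps N(\eps)>6\lambda}\leq13\bar h/\lambda .
\end{equation}

Call a dyadic interval $J$ \emph{new} if it is the whole domain, or if $y(J)\neq y(J')$ for its parent $J'$. Observe that $y(J)=y(J')$ exactly when $y(J')\in J$. The intervals with a given value of $y(J)$ therefore form an unbroken chain upward from a singleton, and only the largest of them is new. So $y$ is a bijection from the new intervals to the domain. With $\Lambda=\sum_{k:\,J_k\textnormal{ new}}H_k$, it follows that
\begin{equation}\label{eq:Lambda}
\EE{\Lambda}=\sum_{J\textnormal{ new}}\frac{|J|}{2^K}\cdot\frac{h(y(J))}{|J|}=\bar h .
\end{equation}

Let $K=k_1>k_2>\cdots$ be the levels at which $J_k$ is new. Once these are exhausted, set $k_i=-1$, with the conventions $J_{-1}=\{x\}$ and $H_{-1}=0$. Let $\cG_i$ be the $\sigma$-field generated by $J_{k_i}$. An interval determines its ancestors, so $(\cG_i)$ is a filtration, and given $\cG_i$ the point $x$ is uniform on $J_{k_i}$. Fix $\eps>0$ and define the $\cG_{i+1}$-measurable counts
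\[
Z_i=\#\{k:k_{i+1}<k\leq k_i,\ H_k>\eps\},\qquad\textnormal{so that }N(\eps)=\sum_iZ_i .
\]

For $l\geq0$, the event $k_i-l>k_{i+1}$ requires that $l\leq k_i$ and $y(J_{k_i})\in J_{k_i-l}$. Its conditional probability given $\cG_i$ is thus at most $2^{-l}$, and on this event $H_{k_i-l}=2^lH_{k_i}$. If $H_{k_i}=0$, then $Z_i=0$. Otherwise, let $l_0$ be the least $l\geq0$ with $2^lH_{k_i}>\eps$. For $n\geq1$,
\[
\PP{Z_i\geq n\mid\cG_i}\leq2^{-(l_0+n-1)}\leq2^{1-n}H_{k_i}/\eps .
\]
Summing over $n$ with weights $1$ and $2n-1$ gives $\EE{Z_i\mid\cG_i}\leq2H_{k_i}/\eps$ and $\EE{Z_i^2\mid\cG_i}\leq6H_{k_i}/\eps$. Let $V_\eps=\sum_i(Z_i-\EE{Z_i\mid\cG_i})$, a finite sum of martingale differences. By orthogonality and~\eqref{eq:Lambda},
\[
N(\eps)\leq2\Lambda/\eps+V_\eps,\qquad\EE{V_\eps^2}\leq6\bar h/\eps .
\]

Now let $\eps_m=2^{-m}\lambda$ for $m\geq0$. The inequalities of Markov and Chebyshev give
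\[
\PP{\Lambda>\lambda}+\sum_{m\geq0}\PP{|V_{\eps_m}|>2^m}\leq\frac{\bar h}{\lambda}+\sum_{m\geq0}\frac{6\bar h}{2^m\lambda}=\frac{13\bar h}{\lambda}.
\]
Outside these events, $N(\eps_m)\leq3\cdot2^m$ for all $m$. Every $\eps\in(0,\lambda]$ lies in some $[\eps_m,2\eps_m)$, and then $\eps N(\eps)\leq2\eps_mN(\eps_m)\leq6\lambda$. This proves~\eqref{eq:dyadic}.

\medskip\noindent\textbf{Step 2: transference.} Take $x$ as above, independent of $f$, and define $h(i)=f_{i-x}$ for $0\leq i<2^K$. By stationarity, the law of $h$ given $x$ does not depend on $x$. Hence $h$ and $x$ are independent. Conditioning on $h$ shows that the event in~\eqref{eq:dyadic} has probability at most $13\EE{f_1}/\lambda$.

Let $0\leq k<K$. If the coefficient of $2^k$ in the binary expansion of $x$ is zero, then $\{x+1,\dots,x+2^k\}\subseteq J_{k+1}$, and so $H_{k+1}\geq M_k/2$. Let $\mathcal{E}_K$ be the event that $\eps\cdot\#\{k<K:M_k>\eps\}>24\lambda$ for some $\eps\leq2\lambda$. Condition on a realization of $f$ in $\mathcal{E}_K$, and fix such an $\eps$. The digits of $x$ are independent fair bits. With probability at least $1/2$, therefore, at least half of the counted indices $k$ have digit zero, and in that case $(\eps/2)N(\eps/2)>6\lambda$. It follows that $\PP{\mathcal{E}_K}\leq26\EE{f_1}/\lambda$. Letting $K\to\infty$ proves~\eqref{eq:weak}.

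\medskip\noindent\textbf{Step 3: thinness.} For $A>0$, define $M_k^A$ from the sequence $(f_t-A)_+$. Since $M_k\leq A2^{-k}+M_k^A$,
\[
\limsup_{\eps\downarrow0}\eps\cdot\#\{k:M_k>\eps\}\leq2\limsup_{\eps\downarrow0}\eps\cdot\#\{k:M^A_k>\eps\}.
\]
By~\eqref{eq:weak}, the left side exceeds $48\lambda$ with probability at most $26\EE{(f_1-A)_+}/\lambda$. Let $A\to\infty$ and then $\lambda\to0$.
\end{proof}

We apply the lemma to the excursions of a walk with negative drift. For a real sequence $\xi$, define
\[
\omega_k(\xi)=2^{-k}\max_J\sum_{t\in J}\xi_t ,
\]
where the maximum is over intervals $J\subseteq I_k$, including the empty one.

\begin{lemma}\label{lem:queue}
If $(\xi_t)$ is stationary and ergodic, with $|\xi_t|\leq C$ and $\EE{\xi_1}<0$, then $(\omega_k(\xi))_k$ is almost surely thin.
\end{lemma}

\begin{proof}
Let $W_t=\sup_{n\geq0}\sum_{r=t-n+1}^t\xi_r$. This sequence is stationary, is finite by the ergodic theorem, and satisfies $W_t=(W_{t-1}+\xi_t)_+$. Almost surely it vanishes at infinitely many positive times. Indeed, otherwise its increments would eventually equal $\xi_t$, which would force $W_t\to-\infty$. Define
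\[
f_t=\one{W_t=0}\cdot\min\{n\geq1:W_{t+n}=0\}.
\]
By stationarity,
\[
\EE{f_0}=\sum_{n\geq0}\PP{W_0=0,\ W_1,\dots,W_n>0}=\sum_{n\geq0}\PP{W_{-n}=0,\ W_{-n+1},\dots,W_0>0}\leq1,
\]
because the events in the last sum are disjoint.

For large $k$ and $t\in I_k$, the last zero $t_0\leq t$ of $W$ satisfies $t_0\geq1$. The sum of $\xi$ over any interval ending at $t$ is at most $W_t\leq C(t-t_0)\leq Cf_{t_0}$. Thus $\omega_k(\xi)\leq2CM_{k+1}$ for all large $k$, and Lemma~\ref{lem:count} applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:conv} and~\ref{thm:resid} and Corollary~\ref{cor:online}}

The following deterministic lemma links thinness to the width rule.

\begin{lemma}\label{lem:zone}
Fix $j\geq1$. If the sequence $((z_k-b_{j,k})_+)_{k\geq j}$ is thin, then $\Delta_t\leq2^{-j}B$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
The usage $(u_{j,k})_k$ is thin, so $\#\{k:u_{j,k}>c_j/m\}=o(m)$. Hence there is an $m^*\geq1$ such that this count is less than $m-1$ for all $m>m^*$. By~\eqref{eq:width}, $w_{j,k}\geq c_j/m^*$ for every $k\geq j$. On the other hand, $(z_k-b_{j,k})_+\to0$. So $z_k\leq b_{j,k}+w_{j,k}=b_{j-1,k}$ for all large $k$, and the claim follows from~\eqref{eq:update}.
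\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resid}]
Fix $j\geq1$, let $\delta=2^{-j-1}B$, and define
\[
\xi_t^+=\one{R_t>\delta}-\alpha,\qquad\xi_t^-=\alpha-\one{R_t>-\delta}.
\]
Both sequences have negative mean by~\eqref{eq:resid}. By Lemma~\ref{lem:queue}, there is an event of probability one on which $(\omega_k(\xi^+))_k$ and $(\omega_k(\xi^-))_k$ are thin for every $j$. We work on this event and assume that $S_t-\hat q_t-R_t\to0$.

For all large $k$, we have $|S_t-\hat q_t-R_t|\leq\delta$ on $I_k$. If $D_{k,t}>2^kb_{j,k}$, then $q_t\geq\hat q_t+2\delta$. In this case $S_t>q_t$ implies $R_t>\delta$, so $g_t\leq\xi_t^+$. If $D_{k,t}<-2^kb_{j,k}$, then $q_t\leq\hat q_t-2\delta$. In this case $R_t>-\delta$ implies $S_t>q_t$, so $-g_t\leq\xi_t^-$.

Suppose that $D_{k,t}>2^kb_{j,k}$ for some $t\leq2^{k+1}$. Since $D_{k,2^k}=0$, there is a last time $t_0<t$ in the epoch with $D_{k,t_0}\leq2^kb_{j,k}$. Then
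\[
D_{k,t}\leq2^kb_{j,k}+1+\sum_{r=t_0+1}^{t-1}\xi_r^+\leq2^kb_{j,k}+1+2^k\omega_k(\xi^+).
\]
The same argument applies to $-D_{k,t}$ with $\xi^-$. For all large $k$, therefore,
\[
(z_k-b_{j,k})_+\leq2^{-k}+\omega_k(\xi^+)+\omega_k(\xi^-).
\]
The right side is thin, so Lemma~\ref{lem:zone} gives $\limsup_t|q_t-\hat q_t|\leq2^{-j}B$. As $j$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proofs of Corollary~\ref{cor:online} and Theorem~\ref{thm:conv}]
Let $R_t=s(X_t,Y_t)-q^*$, which satisfies~\eqref{eq:resid} by~\eqref{eq:unique}. Suppose that $S_t-s(X_t,Y_t)\to0$. By the ergodic theorem, outside a null set, for every rational $\delta>0$,
\begin{align*}
\liminf_{T}\frac1T\sum_{t\leq T}\one{S_t\leq q^*+2\delta}&\geq\Cov(q^*+\delta)>1-\alpha,\\
\limsup_{T}\frac1T\sum_{t\leq T}\one{S_t\leq q^*-2\delta}&\leq\Cov(q^*-\delta)<1-\alpha .
\end{align*}
Hence $\hat q_t\to q^*$, and so $S_t-\hat q_t-R_t\to0$. Theorem~\ref{thm:resid} now gives $q_t\to q^*$. Pointwise convergence of distribution functions to a continuous distribution function is uniform, which yields the claim about $\Cov_t(q_t)$. Theorem~\ref{thm:conv} is the case $s_t\equiv s$.
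\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{sec:pfchain}

Both lower bounds plant runs of relative length $\eps_i$ near epochs $k_i$. The next lemma chooses these lengths.

\begin{lemma}\label{lem:sizes}
For each guarantee of the form~\eqref{eq:U} or~\eqref{eq:R}, there are numbers $\eps_i>0$ with $\sum_{i\geq1}\eps_i\leq\alpha/4$, and integers $k_i^0$ with $2^{k_i^0}\eps_i\geq1$, that have the following property. Let $k_i\geq k_i^0$ satisfy $k_{i+1}\geq k_i+3$, and let $G_1,G_2,\dots$ be independent events of probability at least $1/6$. Then, almost surely, the guarantee fails for every nonnegative sequence $(E_k)$ such that, for some $c>0$,
\begin{equation}\label{eq:hit}
\max\{E_{k_i},E_{k_i+1},E_{k_i+2}\}\geq c\,\eps_i\quad\textnormal{for all large $i$ for which $G_i$ occurs.}
\end{equation}
\end{lemma}

\begin{proof}
The condition $2^{k_i^0}\eps_i\geq1$ can always be met by increasing $k_i^0$.

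For~\eqref{eq:U}, let $\eps_i=\alpha2^{-i}/4$, and choose $k_i^0$ so that $r_k\leq4^{-i}$ for all $k\geq k_i^0$. Infinitely many $G_i$ occur almost surely, and then~\eqref{eq:hit} gives $\limsup_kE_k/r_k=\infty$.

For~\eqref{eq:R}, choose $n_m\geq m^2$ with $n_mr_{n_m}\leq4^{-m}$, for each $m\geq1$. Split the indices $i$ into consecutive groups, with $12n_m$ indices in group $m$. On that group, let $\eps_i=\alpha2^{-m}/(48n_m)$, so that $\sum_i\eps_i=\alpha/4$. The number of events $G_i$ occurring in group $m$ has mean at least $2n_m$ and variance at most $3n_m$. It is therefore less than $n_m$ with probability at most $3/n_m$. By the Borel--Cantelli lemma, it is at least $n_m$ for all large $m$. The triples of epochs in~\eqref{eq:hit} are disjoint, so for all large $m$,
\[
E_{(n_m)}\geq\frac{c\alpha2^{-m}}{48n_m}\geq\frac{c\alpha}{48}\cdot2^mr_{n_m}.\qedhere
\]
\end{proof}

\paragraph{The chain.} Take $\eps_i$ and $k_i$ as in Lemma~\ref{lem:sizes}, and set
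\begin{equation}\label{eq:Li}
L_i=\lceil2^{k_i}\eps_i\rceil\leq2^{k_i+1}\eps_i .
\end{equation}
The intervals $A_i=[1-\sum_{l\geq i}\eps_l,\ 1-\sum_{l>i}\eps_l)$ are disjoint, lie in $[3/4,1)$, and approach $1$. Define $p:[0,1]\to(0,1]$ by $p=1/L_i$ on $A_i\cup(1-A_i)$, and $p=1$ elsewhere. Then $\bar p=\int_0^1p$ lies in $[1/2,1]$.

Let $S_1$ be uniform on $[0,1]$. From state $s$, the chain stays at $s$ with probability $1-p(s)$. Otherwise it makes a fresh draw from the density $p/\bar p$. The flow $p(s)p(s')/\bar p$ is symmetric in $s$ and $s'$, so the chain is reversible and stationary. From any state it can jump into any set of positive measure, so it is ergodic.

\paragraph{Long runs.} Let $V_m$ be the $m$-th fresh draw, and let $\tau_m$ be the number of steps for which it is held. The pairs $(V_m,\tau_m)$ are I.I.D., with $\EE{\tau_m}=1/\bar p\leq2$. By~\eqref{eq:Li},
\[
\PP{V_m\in A_i,\ \tau_m\geq L_i}=\frac{\eps_i}{L_i\bar p}\Big(1-\frac1{L_i}\Big)^{L_i-1}\geq\frac{2^{-k_i}}{2e}.
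\]
Let $G_i$ be the event that this happens for some $m\in I_{k_i}$. These events are independent, and $\PP{G_i}\geq1-e^{-1/(2e)}>1/6$. On $G_i$, let $\{t_0+1,\dots,t_1\}$ be the times occupied by such a run. We have $t_0\geq m\geq2^{k_i}$. By the strong law of large numbers, almost surely $t_1\leq3m<2^{k_i+3}$ for all large $i$.

\paragraph{Conclusion.} Consider any thresholds with $\limsup_tq_t<1$. For large $i$, every score in the run is miscovered, so
\[
t_1\Err_{t_1}-t_0\Err_{t_0}\geq(1-\alpha)2^{k_i}\eps_i .
\]
One of $|\Err_{t_0}|$ and $|\Err_{t_1}|$ is then at least $(1-\alpha)\eps_i/16$. Thus~\eqref{eq:hit} holds, and the guarantee fails. The same argument applies to runs in $1-A_i$ if $\liminf_tq_t>0$: these runs are eventually covered in full, and~\eqref{eq:hit} holds with $c=\alpha/16$. The null sets involved depend only on the chain. Outside them, the guarantee forces $\limsup_tq_t\geq1$ and $\liminf_tq_t\leq0$, as claimed. \qed

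\paragraph{An explicit example.} For the step sizes $\eta_t=t^{-0.6}$, we can take $p(s)=\min\{s,1-s\}^2$, so that $\bar p=1/12$. For $k\geq3$, a fresh draw exceeds $1-2^{-k/3}$ with probability $4\cdot2^{-k}$. It is then held for at least $2^{2k/3}$ steps with probability at least $1/4$. As above, for infinitely many $k$ such a run ends by time $13\cdot2^{k+1}$. Since~\eqref{eq:abb} gives $|T\Err_T|\leq2T^{0.6}$ and $2/3>0.6$, we get $\limsup_tq_t\geq1$. Similarly, $\liminf_tq_t\leq0$.

\subsection{Proof of Theorem~\ref{thm:onesided}}

A consistent algorithm can accumulate only a sublinear reserve of overcoverage. We place each new run late enough to exceed this reserve.

\paragraph{A family of processes.} Take $\eps_i$ and $k_i^0$ from Lemma~\ref{lem:sizes}. The integers $k_i\geq k_i^0$ will be chosen inductively, and $L_i$ is given by~\eqref{eq:Li}. Let $U_m\sim\mathsf{Uniform}[0,1/2]$ and $\beta_{l,m}\sim\mathsf{Bernoulli}(2^{-k_l})$ be independent, for $l,m\geq1$. For $0\leq i\leq\infty$, form a score sequence $S^{(i)}$ by concatenating blocks. Block $m$ consists of $U_m$ followed by $\sum_{l\leq i}\beta_{l,m}L_l$ copies of the value $1$. The blocks are I.I.D., with mean length $\nu_i\leq1+2\sum_l\eps_l\leq1+\alpha/2$.

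A concatenation of I.I.D.\ blocks of finite mean length has a stationary ergodic version. In this version, a block begins at time $1$ with probability $1/\nu_i$, and conditionally on that event the process has the law of $S^{(i)}$. Its marginal spreads mass $1/\nu_i>1-\alpha$ uniformly over $[0,1/2]$ and puts the rest at $1$. So it has a unique quantile $q_i^*<1/2$, which is not an atom.

Run the algorithm on every $S^{(i)}$ with the same seed, and write $\Err_T^{(i)}$ for its errors. By consistency, its thresholds on $S^{(i)}$ converge to $q_i^*$ almost surely. Comparing them with the constants $q_i^*\pm\delta$ and applying the ergodic theorem shows that $\Err_T^{(i)}\to0$ almost surely.

\paragraph{Choice of epochs.} The process $S^{(i-1)}$ depends only on $k_1,\dots,k_{i-1}$. Starting from $k_0=0$, we can therefore choose $k_i\geq\max\{k_i^0,k_{i-1}+i+3\}$ so large that
\begin{equation}\label{eq:reserve}
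\sup_{T\geq2^{k_i}}|\Err_T^{(i-1)}|\leq(1-\alpha)\eps_i/8
\end{equation}
fails with probability at most $2^{-i}$. The statement
\begin{equation}\label{eq:nolater}
\beta_{l,m}=0\quad\textnormal{for all $l>i$ and $m<2^{k_i+1}$}
\end{equation}
fails with probability at most $2^{k_i+2-k_{i+1}}\leq2^{-i}$. Almost surely, then, both statements hold for all large $i$.

\paragraph{Conclusion.} Let $G_i$ be the event that the first $m$ with $\beta_{i,m}=1$ lies in $I_{k_i}$. These events are independent, and each has probability at least $e^{-1}(1-e^{-1})>1/6$. Suppose that $i$ is large and $G_i$ occurs. Let $t_0$ be the time at which the corresponding $U_m$ appears in $S^{(\infty)}$, and let $t_1=t_0+L_i$. Since $\nu_\infty<2$, the strong law gives
\[
2^{k_i}\leq m\leq t_0<t_1\leq2m<2^{k_i+2}.
\]
By~\eqref{eq:nolater}, the sequences $S^{(\infty)}$ and $S^{(i-1)}$ agree through time $t_0$, so~\eqref{eq:reserve} bounds $\Err_{t_0}^{(\infty)}$. The next $L_i$ scores equal $1$, and they are miscovered because the thresholds converge to $q^*_\infty<1/2$. Hence
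\[
t_1\Err_{t_1}^{(\infty)}\geq(1-\alpha)2^{k_i}\eps_i-2^{k_i+2}(1-\alpha)\eps_i/8=(1-\alpha)2^{k_i-1}\eps_i .
\]
So~\eqref{eq:hit} holds for $E^+$ with $c=(1-\alpha)/8$, and the guarantee fails almost surely on $S^{(\infty)}$. On its stationary version, the guarantee fails with probability at least $1/\nu_\infty$. \qed

\section{Discussion}

Long-run coverage on all sequences is compatible with almost sure convergence on all stationary ergodic sequences. The price is that the coverage guarantee must count bad time scales without saying where they fall, and the best possible count has order $1/\eps$. A method that promises a rate must react to some events that a stationary process produces infinitely often.

Our lower bounds concern almost sure convergence, the notion studied by \citet{abb2024}. They do not rule out combining a rate with convergence in probability, or with convergence under a known mixing condition. Our results are also theoretical, and we have not tuned the zones or tested them on data. Three questions seem natural: (1) how the optimal count changes between quantitative mixing classes and the class of all stationary processes; (2) whether it changes when the quantile is not unique, so that the walks in Lemma~\ref{lem:queue} may have zero drift; and (3) whether the same guarantees can be obtained from the coverage indicators alone, without a base threshold computed from the scores.

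\appendix
\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:free}}

By hypothesis, the partial sums of $\one{S_t>\hat q_t}-\alpha$ within epoch $k$ are uniformly $o(2^k/k)$. For large $k$, they are therefore at most $2^kc_0/(k+1)=2^kb_{k,k}$ in absolute value. Until the first correction of the epoch, these sums equal $D_{k,t}$. By induction on $t$, no correction is made in such an epoch.

For continuous I.I.D.\ scores, the ranks of $S_t$ among $S_1,\dots,S_t$ are independent over $t$, and each is uniform on $\{1,\dots,t\}$. With the base~\eqref{eq:base}, we have $S_t>\hat q_t$ exactly when this rank exceeds $\lceil(1-\alpha)t\rceil$. The indicators $\one{S_t>\hat q_t}$ are thus independent, with means within $1/t$ of $\alpha$. By Hoeffding's inequality and the Borel--Cantelli lemma, their average is almost surely $\alpha+O(\sqrt{\log T/T})$. \qed

\subsection{Proof of Proposition~\ref{prop:density}}

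We modify the sequence in stages $n=1,2,\dots$, each made up of consecutive epochs. During stage $n$, replace the first $\lfloor2^k/n\rfloor$ scores of each epoch $k$ by $1$. End the stage with the first of its epochs in which some threshold is at least $1$.

If a stage never ended, all of its modified scores would be miscovered. Then $T\Err_T$ would rise by $(1-\alpha)\lfloor2^k/n\rfloor$ at the start of every late epoch $k$, contradicting $\Err_T\to0$. So every stage ends, and $q_t\geq1$ infinitely often. The fraction of modified times in epoch $k$ tends to zero, so these times have density zero. \qed

\subsection{Proof of Theorem~\ref{thm:vector}}

Within epoch $k$, write $D_t=D_{k,t}$ and $v_t=D_t/\|D_t\|$. The Lipschitz condition gives $\|g_t\|\leq1$. Whenever $D_t\neq0$, therefore,
\begin{equation}\label{eq:square}
\|D_{t+1}\|^2\leq\|D_t\|^2+2\|D_t\|\langle v_t,g_t\rangle+1 .
\end{equation}
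If $0<\delta\leq\Delta_t$, then the subgradient inequality and the monotonicity of difference quotients of a convex function give
\begin{equation}\label{eq:convex}
\langle v_t,g_t\rangle\leq\frac{\ell_t(\hat\theta_t)-\ell_t(\hat\theta_t+\Delta_tv_t)}{\Delta_t}\leq\frac{\ell_t(\hat\theta_t)-\ell_t(\hat\theta_t+\delta v_t)}{\delta}.
\end{equation}

\paragraph{Part (a).} Suppose $\|D_t\|>2^kb_{0,k}$, so that $\Delta_t=2^k(B+\|\hat\theta_t\|)$. Since $\ell_t\geq0$ and $\ell_t(\hat\theta_t)\leq B+\|\hat\theta_t\|$, the first inequality in~\eqref{eq:convex} gives $\langle v_t,g_t\rangle\leq2^{-k}$. As $\|D_t\|\leq2^k$, it follows from~\eqref{eq:square} that $\|D_{t+1}\|^2\leq\|D_t\|^2+3$.

Each excursion above $2^kb_{0,k}$ starts at a norm of at most $2^kb_{0,k}+1$ and lasts at most $2^k$ steps. Therefore
\[
2^kz_k\leq2^kb_{0,k}+1+\sqrt{3\cdot2^k}\leq2^kb_{0,k}+3\cdot2^{k/2}.
\]
So~\eqref{eq:peak} holds with $3\cdot2^{-k/2}$ in place of $2^{-k}$. In~\eqref{eq:ak}, the term $k+1$ becomes $\sum_{i\leq k}3\cdot2^{i/2}\leq11\sqrt T$. The count of epochs with $a_k>\eps$ in Section~\ref{sec:pfadv} is unchanged, and part (a) follows.

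\paragraph{Part (b).} Fix $j\geq1$ and let $\delta=2^{-j}B$. For a unit vector $v$, define
\[
\psi_t(v)=\frac{\ell_t^*(\theta^*)-\ell_t^*(\theta^*+\delta v)}{\delta}.
\]
This function is $1$-Lipschitz and takes values in $[-1,1]$. Since $\theta^*$ is the unique minimizer and the sphere is compact, $\sup_v\EE{\psi_1(v)}=-3\gamma$ for some $\gamma>0$. The ergodic theorem, applied on finite nets of the sphere, shows that $\sup_v\frac1n\sum_{t=1}^n\psi_t(v)\to-3\gamma$ almost surely, and hence in mean. We can therefore fix $n$ so that the bounded stationary ergodic sequence
\[
\xi_t=\gamma+\sup_{\|v\|=1}\frac1n\sum_{r=t}^{t+n-1}\psi_r(v)
\]
has negative mean. By Lemma~\ref{lem:queue}, $(\omega_k(\xi))_k$ is almost surely thin. We work on the event that this holds for every $j$, and we assume the two convergence hypotheses of part (b).

Let $k\geq j$, and let $J\subseteq I_k$ be an interval on which $\|D_t\|>2^kb_{j,k}$. On $J$ we have $\Delta_t\geq\delta$ and $\|D_t\|\geq d_k$, where $d_k=2^kc_0/(k+1)\to\infty$. Write $y_t=\|D_{t+1}\|-\|D_t\|\in[-1,1]$. By~\eqref{eq:square} and concavity of the square root, $y_t\leq\langle v_t,g_t\rangle+1/(2d_k)$. The last expression in~\eqref{eq:convex} is $\psi_t(v_t)+o(1)$, because $\hat\theta_t\to\theta^*$ and $\ell_t-\ell_t^*\to0$ uniformly on bounded sets. Moreover, $\|v_r-v_t\|\leq2|r-t|/d_k$ for $r,t\in J$. For all large $k$, uniformly over $J$, it follows that
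\[
y_r\leq\psi_r(v_t)+\gamma\qquad\textnormal{whenever $r,t\in J$ and $|r-t|<n$}.
\]
Hence $\frac1n\sum_{r=t}^{t+n-1}y_r\leq\xi_t$ for every window $\{t,\dots,t+n-1\}\subseteq J$. Sum this inequality over all such windows. Each $y_r$ with $r\in J$ receives a total weight in $[0,1]$, and all but at most $2n$ of them receive weight $1$. Thus
\[
\sum_{r\in J}y_r\leq2n+2^k\omega_k(\xi).
\]
Every excursion above $2^kb_{j,k}$ starts at a norm of at most $2^kb_{j,k}+1$. For all large $k$, therefore,
\[
(z_k-b_{j,k})_+\leq(2n+1)2^{-k}+\omega_k(\xi).
\]
The right side is thin. Lemma~\ref{lem:zone}, whose proof uses only the zones and the width rule, gives $\limsup_t\|\theta_t-\hat\theta_t\|\leq2^{-j}B$. Since $j$ is arbitrary, $\theta_t\to\theta^*$. \qed

\end{document}
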